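# DATA-DRIVEN SMOOTHING WITHOUT A COMMON EIGENBASIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Kneip proved that, for ordered smoothers with a common eigenbasis and light-tailed errors, Mallows' $C_L$ is asymptotically optimal as soon as the smallest total risk $R^*$ tends to infinity. This paper determines what happens when the smoothers are ordered but need not commute. The signal has bounded mean square, and the errors are i.i.d. with a finite fourth moment and tails $O(x^{-p})$, $p\ge4$. Then $C_L$ is asymptotically optimal for every ordered family if $R^*/n^{2/(3p)}\to\infty$, and so is generalized cross validation (GCV) under trace conditions. The threshold is sharp. For Student errors with $p>4$ degrees of freedom and any risk level of smaller order, there is a ridge family with one additional fixed penalty whose best member no estimator can match uniformly within a constant factor. For normal errors the threshold is $\log n$. For these error laws we also find the worst-case order of the regret of $C_L$, and for Student errors we give a corrected criterion that is minimax below the threshold up to a squared logarithm. In a partially linear model, the partial regression estimator tuned by $C_L$ or GCV is efficient under trace and product-rate conditions. Without the product-rate condition it can fail to be root-$n$ consistent, even when the risk-minimizing smoother makes it efficient.

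*Key words and phrases.* Ordered smoothers, Loewner order, Mallows' $C_L$, generalized cross validation, oracle inequality, partial regression.

## 1. Introduction

In this paper we study the data-driven choice of a smoothing parameter when the smoother matrices cannot be diagonalized simultaneously. We observe

$$\mathbf y=\mathbf f+\mathbf e, \tag{1}$$

where $\mathbf f\in\mathbb R^n$ is unknown and nonrandom and $e_1,\dots,e_n$ are i.i.d. with mean zero and variance $\sigma^2$. A penalized least squares estimate $A_\lambda\mathbf y$ minimizes $\|\mathbf y-\mathbf g\|^2+J_\lambda(\mathbf g)$, where $J_\lambda$ is a nonnegative quadratic form, possibly infinite outside a subspace. The minimum value is $\mathbf y^T(I-A_\lambda)\mathbf y$. Hence, whenever the penalty increases with $\lambda$, the matrices $A_\lambda$ decrease in the nonnegative definite (Loewner) order.

If $J_\lambda=\lambda J$, as for smoothing splines, the $A_\lambda$ also share an orthonormal eigenbasis. The following families are ordered but in general have no such basis.

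(i) *Smoothers with a second penalty*, $A_\lambda=(I+\Omega_0+\lambda\Omega_1)^{-1}$, where $\Omega_0$ and $\Omega_1$ are nonnegative definite.

(ii) *Penalized fits on nested spaces*, such as penalized splines indexed by nested sets of knots, or ridge regression indexed by the number of regressors.

(iii) *Kernel ridge regression indexed by the bandwidth*, for a Gaussian or Matérn kernel normalized to have integral one and a fixed ridge parameter.

The usual selection methods are the $C_L$ criterion of Mallows (1973) and the GCV method of Craven and Wahba (1979). Let $R^*$ be the smallest value of $E\|A_\lambda\mathbf y-\mathbf f\|^2$. For ridge regression with normal errors, Li (1986) showed that $C_L$ is asymptotically optimal under the single condition $R^*\to\infty$. Kneip (1994) treated all ordered *commuting* families with sub-Gaussian errors and bounded the regret by a multiple of $1+\sqrt{R^*}$. Later work on ordered smoothers keeps the commutativity assumption; see Chernousova, Golubev and Krymova (2013), Künzel, Pollard and Yang (2014) and Bellec and Yang (2020).

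For unstructured families, the available bounds depend on the number of candidates [Li (1987), Arlot and Bach (2009), Dalalyan and Salmon (2012), Bellec (2018) and Peng (2026)]. They can be applied to an ordered family after discretization, at a logarithmic cost for normal errors and a polynomial cost under moment conditions. They do not say how much of this cost is real.

The role of the eigenbasis was singled out by Chen and Shiau (1994). Speckman (1988) and Chen and Shiau (1991) had conjectured that GCV preserves the root-$n$ rate for the coefficients of a partially linear model. Chen and Shiau (1994) observed that the existing theory of GCV rests on a common eigenbasis, which their hat matrices were not known to have. They proved the conjecture for smoothing splines, with only four error moments, by expansions in the eigenbasis of the underlying spline smoother. Their observation raises the following question.

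**QUESTION.** *Is a common eigenbasis needed for data-driven smoothing to work, or is it enough that the smoothers are ordered?*

The answer is governed by a cube-root law. Suppose that $\|\mathbf f\|^2=O(n)$. In an ordered family, the smoothers with risk of order $R^*$ have $O(n^{1/3})$ well-separated bias vectors, and this number can be attained. In a commuting family the number is bounded. Selection therefore has to contend with the largest of $n^{1/3}$ errors, and for tails of order $x^{-p}$ Li's condition must be replaced by $R^*/n^{2/(3p)}\to\infty$.

With four moments the threshold is $n^{1/6}$. The usual total risk $n^{1/5}$ for twice differentiable curves lies above it. The risk $n^{1/(4m+1)}$, $m\ge2$, for the very smooth curves of Chen and Shiau (1994) lies below it.

Theorem 1 (Section 2) gives the upper bounds. Theorem 2 gives matching lower bounds for Student and normal errors. These are worst-case statements over ordered families, and do not assert that a particular spline basis behaves badly. Theorem 3 treats a corrected criterion that improves on $C_L$ below the threshold. Theorem 4 returns to the conjecture for the partial regression estimator, with an arbitrary ordered family in place of smoothing splines.

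## 2. Selection criteria and main results

We measure $\mathbf y$ in units of $\sigma$, so that $\sigma=1$. The criteria of $C_L$ type require $\sigma$ to be known, and GCV does not. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite, and $\|A\|_F^2=\operatorname{tr}A^2$. The loss and the risk are

$$L(A)=\|A\mathbf y-\mathbf f\|^2,\qquad R(A)=\|(I-A)\mathbf f\|^2+\|A\|_F^2 .$$

Let $A^*$ minimize $R$ over a family $\mathcal A$, and put $R^*=R(A^*)$ and $L^*=\min_{\mathcal A}L$. Let $\hat A_C$ and $\hat A_G$ be measurable minimizers over $\mathcal A$ of

$$C_L(A)=\|(I-A)\mathbf y\|^2+2\operatorname{tr}A,\qquad V(A)=\frac{\|(I-A)\mathbf y\|^2}{(1-n^{-1}\operatorname{tr}A)^2}.$$

We use the following conditions.

**(A1)** $\mathcal A$ is a *chain*: a nonempty closed set of symmetric matrices with $0\le A\le I$, any two of which satisfy $A\le B$ or $B\le A$.

**(A2)** $Ee_1^4\le\kappa$, and $P(|e_1|>x)\le\kappa x^{-p}$ for all $x>0$, where $4\le p<\infty$. We also allow $p=\infty$, in which case the tail condition is $P(|e_1|>x)\le2\exp(-x^2/\kappa)$.

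**(A3)** $\sup_{\mathcal A}n^{-1}\operatorname{tr}A\to0$ and $\sup_{\mathcal A}(\operatorname{tr}A)^2/\{nR(A)\}\to0$, with $0/0=0$.

A finite $p$th moment implies (A2). Conditions of the type (A3) are customary for GCV; compare Li (1986). Constants $C$ depend only on $p$ and $\kappa$. In asymptotic statements $p$ and $\kappa$ are fixed, while $\mathcal A$ and $\mathbf f$ may vary with $n$.

Let $1\le\rho\le F$ be any numbers such that

$$R^*\le\rho^2,\qquad\|\mathbf f\|\le F. \tag{2}$$

For $p<\infty$, define $T_n=n^{2/(3p)}$ and

$$\Delta(\rho,F)=\begin{cases}(\rho F)^{4/(3p+2)},&\rho\le F^{2/(3p)},\\ \rho F^{2/(3p)},&F^{2/(3p)}\le\rho\le F^{1/3},\\ \rho(F/\rho)^{1/p},&F^{1/3}\le\rho.\end{cases}$$

For $p=\infty$, define $T_n=\log n$ and $\Delta(\rho,F)=\rho\{\log(3F/\rho)\}^{1/2}+\log(3F/\rho)$.

**THEOREM 1.** *Assume* (A1) *and* (A2).

(a) *Under* (2), *for every $x\ge1$, with probability at least $1-x^{-2}$,*

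$$\max\{R(\hat A_C)-R^*,\ L(\hat A_C)-L^*\}\le Cx^2\Delta(\rho,F).$$

(b) *If $\|\mathbf f\|^2=O(n)$ and $R^*/T_n\to\infty$, then $L(\hat A_C)/L^*$ and $R(\hat A_C)/R^*$ tend to one in probability. Under* (A3) *the same holds for $\hat A_G$.*

Part (a) involves neither $n$ nor the number of smoothers. The next theorem shows that $T_n$ and $\Delta$ cannot be improved. Student errors with $p>4$ degrees of freedom, scaled to unit variance, satisfy (A2) with the same $p$.

**THEOREM 2.** *Let the errors be scaled Student with $4<p<\infty$ degrees of freedom, or standard normal with $p=\infty$. Let $1\le\rho=\rho_n=o(\sqrt n)$ and $\Delta=\Delta(\rho,\sqrt n)$. In each case below there are $c>0$ and, for all large $n$, a chain and a set $\mathcal F$ of signals with the stated property. Every $\mathbf f\in\mathcal F$ satisfies $\|\mathbf f\|^2\le4n$ and $R^*\le5\rho^2$.*

(a) *Suppose that $\rho^2/T_n\to0$. Put $M_n=(\rho^4n)^{2/(3p+4)}$ if $p<\infty$ and $M_n=\log n$ if $p=\infty$, so that $M_n/\rho^2\to\infty$. Every estimator $\hat{\mathbf f}$ satisfies*

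$$\sup_{\mathbf f\in\mathcal F}P\bigl(\|\hat{\mathbf f}-\mathbf f\|^2\ge cM_n\bigr)\ge\tfrac12 .$$

*The chain may be taken to be the closure of a family $(I+\Omega_0+\lambda\Omega_1)^{-1}$, $\lambda\ge0$.*

(b) *Suppose that $\liminf\rho^2/T_n>0$. Every rule $\hat A$ that selects a member of the chain satisfies*

$$\sup_{\mathbf f\in\mathcal F}P\bigl(R(\hat A)-R^*\ge c\Delta\bigr)\ge\tfrac12 .$$

(c) *Suppose that $\rho^2/T_n\to0$ and $p<\infty$. Then $\mathcal F$ consists of one vector with uniformly bounded entries, $A^*$ is unbiased, and* (A3) *holds. For $\hat A=\hat A_C$ or $\hat A_G$, both $R(\hat A)-R^*$ and $L(\hat A)-L^*$ exceed $c\Delta$ with probability at least $\frac12$.*

Thus $C_L$ has the minimax order of regret among selection rules above the threshold. Below it, and for $p<\infty$, its worst-case loss $\Delta$ is of larger order than the bound $M_n$ in part (a). A correction removes this difference, apart from logarithms.

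The quantity $J(A)=\mathbf f^TA(I-A)\mathbf f$ is the roughness penalty of the noiseless fit $A\mathbf f$. It has the unbiased estimate $\hat J(A)=\mathbf y^TA(I-A)\mathbf y-\operatorname{tr}A(I-A)$. Put

$$\pi(x)=x^{4/(3p+4)}\log^2(3+x),$$

and let $\tilde A$ minimize

$$\tilde C_L(A)=C_L(A)+\pi\bigl((1+\|A\|_F)\hat J(A)_+\bigr). \tag{3}$$

**THEOREM 3.** *Assume* (A1) *and* (A2) *with $p<\infty$.*

(a) *Under* (2), $L(\tilde A)=O_P\bigl(\rho^2+(\rho^2F)^{4/(3p+4)}\log^2(3F)\bigr)$.

(b) *If $R^*\to\infty$ and $J(A^*)=O((R^*)^c)$ for some $c<(3p+2)/4$, then $L(\tilde A)/R^*\to1$ in probability.*

For $F$ of order $\sqrt n$, part (a) matches Theorem 2(a) up to the factor $\log^2n$. Part (b) requires no rate of growth for $R^*$ and no bound on $\|\mathbf f\|$. With four moments, $\|\mathbf f\|^2=O(n)$ and bounded $R^*$, the loss of $C_L$ is $O_P(n^{1/7})$ and that of (3) is $O_P(n^{1/8}\log^2n)$. Letting $p\downarrow4$ in Theorem 2 shows that none of the exponents $1/6$, $1/7$ and $1/8$ can be lowered.

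We now turn to the partially linear model

$$\mathbf y=X\beta+\mathbf g+\mathbf e,\qquad X=H+Z, \tag{4}$$

where $X$ is $n\times d$ with $d$ fixed, and $\mathbf g$ and $H$ are nonrandom. For a smoother $S$, the partial regression estimator and its hat matrix are

$$\hat\beta_S=\{X^T(I-S)^2X\}^{-1}X^T(I-S)^2\mathbf y,$$

$$A_{1S}=S+(I-S)X\{X^T(I-S)^2X\}^{-1}X^T(I-S)^2 .$$

Let $\hat S$ minimize either $C_L(A_{1S})$ or $V(A_{1S})$ over $S\in\mathcal A$. Here $R(S)$, $R^*$ and $A^*$ refer to the signal $\mathbf f=\mathbf g$.

**(A4)** The rows of $Z$ are i.i.d. and independent of $\mathbf e$. Their law is fixed, with mean zero, positive definite covariance $\Sigma$ and finite fourth moments. Moreover, $\|\mathbf g\|^2+\|H\|_F^2=O(n)$, $R^*=O(\rho^2)$ with $1\le\rho=o(\sqrt n)$, and $\sup_{\mathcal A}\|(I-S)H\|_F\le\eta_n\sqrt n$ with $\eta_n\to0$.

**THEOREM 4.** (a) *Under* (A1)–(A4), *if*

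$$\eta_n^2\{\rho^2+\Delta(\rho,\sqrt n)\}\to0, \tag{5}$$

*then $\sqrt n(\hat\beta_{\hat S}-\beta)$ converges in distribution to $N(0,\sigma^2\Sigma^{-1})$.*

(b) *Let the errors be scaled Student with $4<p<\infty$. Let $\rho\ge1$, $\rho^2/T_n\to0$ and $\eta_n\to0$, and suppose that the left side of* (5) *tends to infinity. There is a model satisfying* (A1)–(A4), *with $d=1$ and with $\mathbf g$ and $H$ uniformly bounded, in which $\sqrt n(\hat\beta_{A^*}-\beta)$ has the limit in part* (a) *but, for some $K_n\to\infty$,*

$$\liminf_n P\bigl(\sqrt n\,|\hat\beta_{\hat S}-\beta|>K_n\bigr)\ge\tfrac12 .$$

Part (a) gives Theorem 2 of Chen and Shiau (1994), for the range $\delta_2>1/4$ used in their proof, because there $\eta_n^2=o(n^{-1/2})$ and $\rho^2+\Delta=O(n^{1/6})$. Their two-stage estimator is not considered here.

The upper bounds rest on two propositions. Define

$$D(A)=\sum_{k=1}^2\Bigl\{|\mathbf e^T(I-A)^k\mathbf f|+|\mathbf e^TA^k\mathbf e-\operatorname{tr}A^k|\Bigr\}.$$

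Expanding the squares gives

$$C_L(A)-\|\mathbf e\|^2-R(A)=2\mathbf e^T(I-A)^2\mathbf f-\{\mathbf e^T(2A-A^2)\mathbf e-\operatorname{tr}(2A-A^2)\}. \tag{6}$$

Similar expansions, with $A(I-A)=(I-A)-(I-A)^2$, show that

$$\max\bigl\{|C_L-\|\mathbf e\|^2-R|,\ |L-R|,\ |\hat J-J|\bigr\}\le2D. \tag{7}$$

Write $\|\xi\|_q=(E|\xi|^q)^{1/q}$. Let $\varphi(N)=N^{1/p}$ for $p<\infty$ and $\varphi(N)=(\log3N)^{1/2}$ for $p=\infty$, and set

$$\psi(s)=\varphi\bigl(1+\min\{(\rho F/s)^{2/3},F/s\}\bigr).$$

**PROPOSITION 1.** *Under* (A1), (A2) *and* (2), *for every $s\ge\rho$,*

$$\Bigl\|\sup_{\mathcal A}\frac{D(A)}{s^2+R(A)}\Bigr\|_2\le\frac{C\psi(s)}s .$$

**PROPOSITION 2.** *Assume* (A1) *and* (A2) *with $p<\infty$. Put $Q(A)=(1+\|A\|_F)J(A)$ and $\tilde R=R+\pi(Q)$. For every $s\ge3$,*

$$\Bigl\|\sup_{\mathcal A}\frac{D(A)}{s^2+\tilde R(A)}\Bigr\|_2\le C(\log s)^{-4/(3p)} .$$

Both are proved in Section 4. Theorems 2 and 4 are proved in Sections 5 and 6.

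**PROOF OF THEOREM 1.** (a) Put $s_0=\max\{\rho,(\rho F)^{2/(3p+2)}\}$ if $p<\infty$, and $s_0=\rho+\{\log(3F/\rho)\}^{1/2}$ if $p=\infty$. Substitution in each range of $\rho$ gives

$$\psi(s_0)\le Cs_0,\qquad s_0\psi(s_0)\le C\Delta,\qquad s_0^2\le C(\rho^2+\Delta). \tag{8}$$

Let $s=Kxs_0$ with $K\ge1$. Since $\psi$ is nonincreasing, Proposition 1 and Markov's inequality show that, with probability at least $1-x^{-2}$,

$$2D(A)\le\theta\{s^2+R(A)\}\quad\text{for all }A,\qquad\theta=Cx\psi(s_0)/s .$$

By (8), we can choose the constant $K$ so that $\theta\le\frac12$.

On this event, let $A'$ minimize either $C_L$ or $L$. By (7),

$$R(A')-R^*\le\theta\{2s^2+R(A')+R^*\}.$$

Hence $R(A')\le5s^2$, and then $R(A')-R^*\le8\theta s^2$ and $|L(A')-R(A')|\le6\theta s^2$. Both regrets are therefore at most $20\theta s^2\le Cx^2\Delta$.

(b) Take $s=\rho=\sqrt{R^*}$ and $F=\max(\rho,\|\mathbf f\|)$. Since $R^*\le\|\mathbf f\|^2+n$, we have $F=O(\sqrt n)$ and $\psi(\rho)^2=O(T_n)$. Thus $\sup D/R=o_P(1)$. By (7), both $L$ and $C_L-\|\mathbf e\|^2$ equal $R\{1+o_P(1)\}$ uniformly, which proves the claim for $C_L$.

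For GCV, put $\nu=n^{-1}\operatorname{tr}A$. Then

$$(1-\nu)^2(V-\|\mathbf e\|^2)=C_L-\|\mathbf e\|^2+2\nu(\|\mathbf e\|^2-n)-\nu^2\|\mathbf e\|^2 .$$

Since $\|\mathbf e\|^2-n=O_P(\sqrt n)$, condition (A3) gives, uniformly over $\mathcal A$,

$$V-\|\mathbf e\|^2=\{1+o(1)\}(C_L-\|\mathbf e\|^2)+o_P(1)(1+R). \tag{9}$$

The claim for GCV follows. □

**PROOF OF THEOREM 3.** Let $s=s_n\to\infty$ and $M(A)=s^2+\tilde R(A)$. By Proposition 2, $\sup D/M=o_P(1)$. Let $\hat Q$ be the argument of $\pi$ in (3). By (7), with probability tending to one, $|\hat Q-Q|\le2M^{3/2}$ on all of $\mathcal A$.

The function $\pi$ is increasing, and $\pi(cx)\le c^3\pi(x)$ for $c\ge1$. Considering the cases $y\le\delta x$ and $y>\delta x$, we get for every $\delta>0$

$$\pi(x+y)\le(1+\delta)^3\pi(x)+(1+\delta^{-1})^3\pi(y).$$

Also $\pi(Q)\le M$, and $\pi(2M^{3/2})=o(M)$ uniformly because $4/(3p+4)\le\frac14$. Applying the last display in both directions yields $\pi(\hat Q)-\pi(Q)=o_P(1)M$. Hence $\tilde C_L-\|\mathbf e\|^2=\tilde R+o_P(1)M$ uniformly. With $\tilde R^*=\tilde R(A^*)$, it follows that

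$$\tilde R(\tilde A)\le\tilde R^*+o_P(s^2+\tilde R^*),\qquad L(\tilde A)=R(\tilde A)+o_P(s^2+\tilde R^*). \tag{10}$$

Since (10) holds for every $s_n\to\infty$, we have $L(\tilde A)=O_P(1+\tilde R^*)$. Now $Q(A^*)\le2\rho^2F$, which proves (a).

In (b), $Q(A^*)=O((R^*)^{c+1/2})$ and $c+\frac12<(3p+4)/4$. Therefore $\tilde R^*/R^*\to1$. Take $s^2=R^*$ in (10) and use $R^*\le R(\tilde A)\le\tilde R(\tilde A)$. □

## 3. Technical lemmas

The first lemma takes the place of the eigenbasis. Its last inequality is the source of the cube-root law.

**LEMMA 1.** *Let $0\le A_0\le\dots\le A_k\le I$ and $\Theta_j=A_j-A_{j-1}$. If $\|A_k\|_F\le G$ and $\mathbf f^T(I-A_0)\mathbf f\le U$, then*

$$\sum_j\|\Theta_j\|_F^2\le G^2,\qquad\sum_j\|\Theta_j\mathbf f\|^2\le U,\qquad\sum_j\|\Theta_j\mathbf f\|^{4/3}\le(GU)^{2/3}.$$

**PROOF.** The product of two nonnegative definite matrices has nonnegative trace. Expanding $\|A_0+\sum\Theta_j\|_F^2$ therefore gives the first inequality. Next,

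$$\|\Theta_j\mathbf f\|^2\le\min(1,\|\Theta_j\|_F)\,\mathbf f^T\Theta_j\mathbf f,\qquad\sum_j\mathbf f^T\Theta_j\mathbf f\le U .$$

This proves the second. By Hölder's inequality,

$$\sum_j\|\Theta_j\mathbf f\|^{4/3}\le\sum_j\|\Theta_j\|_F^{2/3}(\mathbf f^T\Theta_j\mathbf f)^{2/3}\le\Bigl(\sum_j\|\Theta_j\|_F^2\Bigr)^{1/3}U^{2/3},$$

which proves the third. □

**LEMMA 2.** *Assume* (A1) *and* (A2), *and let $r>0$. Suppose that every $A$ in a subset $\mathcal B$ of $\mathcal A$ satisfies $\|(I-A)\mathbf f\|\le r$, $\mathbf f^T(I-A)\mathbf f\le U$ and $\|A\|_F\le G$. Put $N=\min\{U/r^2,(GU/r^2)^{2/3}\}$. Then, for $k=1,2$:*

(a) $\bigl\|\sup_{\mathcal B}|\mathbf e^T(I-A)^k\mathbf f|\bigr\|_2\le Cr\varphi(1+N)$;

(b) $\bigl\|\sup_{\mathcal B}|\mathbf e^TA^k\mathbf e-\operatorname{tr}A^k|\bigr\|_2\le CG$.

The proof is given in Section 7.

**REMARK.** If the smoothers commute, then $\Theta_j^2\le(I-A_{j-1})^2-(I-A_j)^2$, so that $\sum\|\Theta_j\mathbf f\|^2\le r^2$. This telescoping is the basis of Kneip's (1994) argument. It permits $N=1$ in Lemma 2, and replaces $\Delta$ by $\rho$ in Theorems 1(a) and 4(a). The failures in Theorem 2, and in Theorem 4(b) when $\eta_n\rho\to0$, are therefore due to the absence of a common eigenbasis.

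The lower bounds use a standard testing argument.

**LEMMA 3.** *For the error laws of Theorem* 2 *there is $\delta_0\in(0,\frac12]$ with the following property for all large $N$. Let $0<\tau\le\delta_0\varphi(N)$, and observe $y_i=s\tau1\{i=j\}+e_i$, $1\le i\le N$. Every rule for guessing $j$ errs with probability at least $\frac12$ for some $j\le N$ and some $s\in[\frac12,1]$.*

**PROOF.** Let $q_0$ be the error density, and let $q_1$ be the density of $s\tau+e_1$ when $s$ is uniform on $[\frac12,1]$. Put $K=\int q_1^2/q_0$. Let $P_j$ be the resulting law of the data and $P_0$ the law with no signal. By the Cauchy–Schwarz inequality,

$$\frac1N\sum_jP_j(\hat\jmath=j)\le\frac1N\sum_j\{KP_0(\hat\jmath=j)\}^{1/2}\le(K/N)^{1/2}.$$

For normal errors, $K\le\exp(\tau^2)$ by convexity.

For Student errors, $q_0(y)\asymp(1+|y|)^{-p-1}$, so $q_1/q_0\le C$ if $\tau\le1$ or $|y|>2\tau$. Otherwise $q_1\le2/\tau$ gives $q_1/q_0\le C\tau^p$. Hence $K\le C(1+\tau^p)$.

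In both cases $K\le N/4$ for small $\delta_0$ and large $N$. □

## 4. Proofs of Propositions 1 and 2

**PROOF OF PROPOSITION 1.** Fix $r\ge\rho$ and divide the set $\{A:R(A)\le r^2\}$ at $A^*$.

If $A\le A^*$, then $\|A\|_F\le\rho$ and $\mathbf f^T(I-A)\mathbf f\le Fr$. If $A\ge A^*$, then $\|A\|_F\le r$ and $\mathbf f^T(I-A)\mathbf f\le\mathbf f^T(I-A^*)\mathbf f\le F\rho$. On both parts Lemma 2 applies with $G\le r$, $U\le Fr$ and $GU=F\rho r$. Therefore

$$\Bigl\|\sup_{R(A)\le r^2}D(A)\Bigr\|_2\le Cr\psi(r).$$

Now

$$\sup_{\mathcal A}\frac{D}{s^2+R}\le\sum_{k\ge0}\frac{4^{1-k}}{s^2}\sup_{R\le4^ks^2}D .$$

Take norms and use $\psi(2^ks)\le\psi(s)$. □

**PROOF OF PROPOSITION 2.** Fix $r\ge3$ and suppose that $\tilde R(A)\le r^2$. Either $Q(A)\le r$ or $\log\{3+Q(A)\}\ge\log r$. In both cases

$$Q(A)\le Q_r:=C(r/\log r)^{(3p+4)/2}.$$

Divide $\{\tilde R\le r^2\}$ into at most $C\log r$ parts according to the integer $i$ for which $2^i\le1+\|A\|_F<2^{i+1}$. Since

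$$\mathbf f^T(I-A)\mathbf f=\|(I-A)\mathbf f\|^2+J(A),$$

Lemma 2 applies to the $i$th part with $G=\min(r,2^{i+1})$ and $U=r^2+2^{-i}Q_r$. Then $GU/r^2\le r+2Q_r/r^2$, and so

$$\varphi(1+N)\le Cr(\log r)^{-1-4/(3p)}.$$

Adding second moments over the parts gives

$$E\sup_{\tilde R\le r^2}D^2\le Cr^4(\log r)^{-1-8/(3p)}.$$

Apply this with $r=2^ks$, $k\ge0$. The square of the norm in the proposition is then at most

$$C\sum_{k\ge0}(k\log2+\log s)^{-1-8/(3p)}\le C(\log s)^{-8/(3p)}.\qquad\square$$

## 5. Proof for the lower bounds

One construction serves for all parts of Theorem 2. Its smoothers tilt a strong signal slightly toward one coordinate, undo the tilt, and move on to the next coordinate.

Put $F=\sqrt n$ and let $N\le F^{2/3}$. Let $u_1,\dots,u_N$ be the first $N$ coordinate vectors. Let $v$ and $u_0$ be orthonormal vectors supported on the other coordinates, with entries $O(n^{-1/2})$. Given nonnegative numbers $a_j$ and $b_j$, set

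$$W_j^\pm=(a_jv\pm b_ju_j)(a_jv\pm b_ju_j)^T,\qquad0\le j\le N,$$

so that $W_j^++W_j^-=2a_j^2vv^T+2b_j^2u_ju_j^T$. For $1\le j\le N$ and $0\le s\le1$, define

$$A_{js}=\Bigl(1-2\sum_{i=0}^Na_i^2\Bigr)vv^T+W_0^++\sum_{i=1}^{j-1}(W_i^++W_i^-)+sW_j^+,$$

$$\bar A=vv^T+2\sum_{i=0}^Nb_i^2u_iu_i^T .$$

Suppose that $2\sum a_i^2\le1$ and $2b_i^2\le1$ for all $i$. Then these matrices form a chain with largest member $\bar A$, and

$$\|A_{js}\|_F^2\le\|\bar A\|_F^2=1+4\sum_ib_i^4. \tag{11}$$

We always take $a_1=\dots=a_N=a$ with $a^2=\ell/(2NF)$, for some $\ell=o(F)$. Direct multiplication gives

$$(I-A_{js})Fv=\alpha_{js}v-Fa_0b_0u_0-sFab_ju_j,\qquad0\le\alpha_{js}\le\ell+Fa_0^2, \tag{12}$$

$$A_{js}u_j=sb_j(av+b_ju_j),\qquad A_{js}u_0=b_0(a_0v+b_0u_0). \tag{13}$$

Each $u_i$ with $i\ne0,j$ is an eigenvector of $A_{js}$. All inequalities below are for large $n$.

**PROOF OF PART (a).** Let $N=\lfloor(\rho^4F^2)^{p/(3p+4)}\rfloor$ if $p<\infty$, and $N=\lfloor F^{1/2}\rfloor$ if $p=\infty$. Put $r=\delta_0\varphi(N)$. Then

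$$r^2\asymp M_n,\qquad\rho\le r\le\sqrt N,\qquad16N^3r^4\le\rho^4F^2 .$$

In particular $N\le F^{2/3}$. Take $a_0=b_0=0$, $\ell=\rho$ and $b_1=\dots=b_N=b$, where $Fab=r$. Then $b^2=2Nr^2/(\rho F)$, so $4Nb^4\le\rho^2$ and $2b^2\le\rho/r\le1$.

Let $\mathcal F$ consist of the vectors $\mathbf f_{js}=Fv+sru_j$, with $1\le j\le N$ and $\frac12\le s\le1$. By (12) and (13),

$$(I-A_{js})\mathbf f_{js}=(\alpha_{js}-s^2r^2/F)v-s^2rb^2u_j .$$

Its squared norm is at most $\rho^2+\rho^2/4$. With (11), this shows that $R^*\le4\rho^2$ on $\mathcal F$.

Signals with different $j$ are at distance at least $r/\sqrt2$. An estimate with loss below $r^2/8$ would therefore identify $j$, and Lemma 3 gives the lower bound.

It remains to put the chain in the stated form. Each $A_{js}$ is a partial sum, with a fractional last term, of a sequence of rank-one matrices $x_ix_i^T$, $1\le i\le2N+1$, whose total is $\bar A$. Perturb these vectors arbitrarily little, and append arbitrarily short ones, to obtain an invertible matrix $\Xi=(x_1,\dots,x_n)$ with $\Xi\Xi^T\le I$. For $\omega>1$, put

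$$\Omega_0=(\Xi\Xi^T)^{-1}-I,\qquad\Omega_1=\Xi^{-T}\operatorname{diag}(\omega,\omega^2,\dots,\omega^n)\,\Xi^{-1}.$$

Then

$$(I+\Omega_0+\lambda\Omega_1)^{-1}=\sum_{i=1}^n\frac{x_ix_i^T}{1+\lambda\omega^i}.$$

Choose $\lambda=\omega^{-k}\max\{(1-s)/s,\omega^{-1/2}\}$. As $\omega\to\infty$, this matrix tends to $\sum_{i<k}x_ix_i^T+sx_kx_k^T$, uniformly in $k$ and $s\in[\frac12,1]$. For a small perturbation and large $\omega$, the new family therefore has $R^*\le5\rho^2$ on $\mathcal F$. The lower bound itself does not involve the chain. □

**PROOF OF PART (b).** As in the lower bound for selection from a fixed dictionary [Rigollet and Tsybakov (2012)], we arrange a tie between distant candidates and break it by an undetectable perturbation.

Let $N=\lfloor\min(F^{2/3},F/\rho)/32\rfloor$, which tends to infinity. Take $a_0=b_0=0$ and $\ell=\rho$, and use the finite chain $A_j=A_{j1}$, $1\le j\le N$. Define $\bar b$ by $Fa\bar b=2\rho$. Then $\bar b^2=8N\rho/F\le\frac14$ and $4N\bar b^4\le\rho^2$.

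At the signal $Fv$, the risk of $A_j$ is

$$\alpha_{j1}^2+(Fab_j)^2+\|A_j\|_F^2 .$$

This is continuous in $b_j$ and does not involve $b_{j+1},\dots,b_N$. If $b_1,\dots,b_{j-1}\le\bar b$, it is at most $4\rho^2$ for $b_j=\bar b/2$ and at least $4\rho^2$ for $b_j=\bar b$. We can thus choose $b_j\in[\bar b/2,\bar b]$ successively so that all these risks equal $4\rho^2$.

Let $\tau=\min\{\rho,\delta_0\varphi(N)\}$. The assumption on $\rho$ implies $\rho\tau\asymp\Delta$. Let $\mathcal F$ consist of the vectors $Fv+s\tau u_j$ with $1\le j\le N$ and $\frac12\le s\le1$, and fix one of them.

For $i\ne j$, the vector $(I-A_i)u_j$ is a multiple of $u_j$, so it is orthogonal to $(I-A_i)Fv$. Hence $R(A_i)\ge4\rho^2$. For $i=j$, by (12) and (13), the inner product of these two vectors is

$$-Fab_j(1-b_j^2)-ab_j\alpha_{j1}\le-\tfrac34\rho .$$

Consequently

$$R(A_j)\le4\rho^2-\tfrac32s\tau\rho+s^2\tau^2\le4\rho^2-\tfrac14\rho\tau .$$

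A rule with regret below $\rho\tau/4$ would identify $j$, and Lemma 3 applies. □

**PROOF OF PART (c).** Let $N=\lfloor(\rho F)^{2p/(3p+2)}\rfloor$ and $r=\delta N^{1/p}$, where the constant $\delta\le\frac14$ is chosen below. Then $r^2\asymp\Delta$, $\rho=o(r)$ and $r^2\le N\le F^{2/3}$.

Take $\ell=r$, $a_0=b_0=(r/F)^{1/2}$ and $b_1=\dots=b_N=b$, where $Fab=r$. Then $b^2=2Nr/F$ and $4Nb^4\le16\delta^2\rho^2$. In particular $b$ and $b_0$ tend to zero. Use the signal $\mathbf f=Fv$ and the chain consisting of $\bar A$ and $A_j=A_{j1}$, $1\le j\le N$.

By (11), every member has $\|A\|_F^2\le3\rho^2$. Every member also has rank at most $N+2$, so (A3) holds. We have $\bar A\mathbf f=\mathbf f$, whereas (12) gives

$$2r^2\le\|(I-A_j)\mathbf f\|^2\le6r^2 .$$

Thus $A^*=\bar A$ and $R(A_j)\le7r^2$.

The vector $(I-A_j)^2\mathbf f$ lies in the span of $v$, $u_0$ and $u_j$, and has norm at most $3r$. By (12) and (13),

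$$u_i^T(I-A_j)^2\mathbf f=-r(1-b_i^2)-a_ib_i\alpha_{j1}\le-r/2,\qquad i\in\{0,j\}. \tag{14}$$

Since $v^T\mathbf e$ and $u_0^T\mathbf e$ are $O_P(1)$, equation (6) and Lemma 2(b) yield

$$C_L(A_j)-C_L(\bar A)\le7r^2-re_j+O_P(r),$$

uniformly over those $j$ for which $e_j>0$.

For Student errors there is $c'>0$, depending only on $p$, such that $P(\max_{j\le N}e_j\le10r)\le\exp(-c'\delta^{-p})$. Choose $\delta$ so that this is at most $\frac14$. Then, with probability at least $\frac34-o(1)$,

$$\min_jC_L(A_j)\le C_L(\bar A)-2r^2. \tag{15}$$

By Proposition 1 and (7), $C_L-\|\mathbf e\|^2=O_P(r^2)$ uniformly on this chain. Hence (9) gives $V=C_L+o_P(r^2)$. With probability at least $\frac34-o(1)$, both criteria therefore select one of the $A_j$.

Finally, $\sup\|A\mathbf e\|^2=O_P(\rho^2)$ by Lemma 2(b). Thus $L(A_j)\ge\{\sqrt2\,r-O_P(\rho)\}^2$ for all $j$, while $L^*\le L(\bar A)=O_P(\rho^2)$. Both regrets exceed $r^2$ with probability at least $\frac34-o(1)$. □

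## 6. Proof for the partially linear model

The matrices $A_{1S}$ need not be symmetric or ordered, so we compare them with the chain itself. Write $B=I-S$ and $\mathbf w=\mathbf g+\mathbf e$. All expansions in this section are uniform over $S\in\mathcal A$.

**PROOF OF THEOREM 4.** By (A3), $\sup\|S\|_F^2=o(n)$. Lemma 2(b), applied to the columns of $Z$, gives $\|SZ\|_F^2=o_P(n)$. Hence $\|BX-Z\|_F^2=o_P(n)$, and

$$\Sigma_S:=n^{-1}X^TB^2X=\Sigma+o_P(1). \tag{16}$$

Put $\Gamma_S=n^{-1/2}X^TB^2\mathbf w$, so that $\sqrt n(\hat\beta_S-\beta)=\Sigma_S^{-1}\Gamma_S$.

For a column $\mathbf z$ of $Z$, apply Lemma 2(b) to $\mathbf z+\mathbf e$ and to $\mathbf z-\mathbf e$. Their entries have the same variance, so subtraction gives $Z^T(B^2-I)\mathbf e=o_P(\sqrt n)$.

Next let $\mathbf h$ be a nonrandom vector with $\|\mathbf h\|=O(\sqrt n)$, and let $\xi$ be $\mathbf e$ or a column of $Z$. Lemma 2(a), with $p=4$ and $U=r\|\mathbf h\|$, gives

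$$\sup_{\|B\mathbf h\|\le r}|\xi^TB^2\mathbf h|=O_P(r+r^{3/4}n^{1/8}). \tag{17}$$

Taking for $\mathbf h$ the columns of $H$, we obtain $H^TB^2\mathbf e=o_P(\sqrt n)$. Therefore

$$\Gamma_S=n^{-1/2}\bigl(Z^T\mathbf e+H^TB^2\mathbf g+Z^TB^2\mathbf g\bigr)+o_P(1). \tag{18}$$

The term $n^{-1/2}H^TB^2\mathbf g$ has norm at most $\eta_nR(S)^{1/2}$. By (17), the term $n^{-1/2}Z^TB^2\mathbf g$ is $O_P(1)$ on the whole chain, and $o_P(1)$ on any nonrandom subset where $\|B\mathbf g\|=o(\sqrt n)$.

The residual vector $(I-A_{1S})\mathbf y$ is the least squares residual of $B\mathbf w$ on $BX$. Thus

$$\|(I-A_{1S})\mathbf y\|^2=\|B\mathbf w\|^2-\Gamma_S^T\Sigma_S^{-1}\Gamma_S,\qquad0\le\operatorname{tr}A_{1S}-\operatorname{tr}S\le d .$$

Let $C_L^0(S)$ be Mallows' criterion computed from $\mathbf w$. By (16) and (18),

$$C_L(A_{1S})=C_L^0(S)+O_P(1)+o_P(1)R(S). \tag{19}$$

Because the traces differ by at most $d$, relation (9) also holds between $V(A_{1S})$ and $C_L(A_{1S})$.

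(a) By (5), we can choose $s=o(\sqrt n)$ such that $s\eta_n\to0$ and $s^2/(\rho^2+\Delta)\to\infty$. By (8), $\psi(s)/s\to0$. Proposition 1, (7), (9) and (19) show that either criterion equals

$$\|\mathbf e\|^2+R(S)+o_P(1)\{s^2+R(S)\}.$$

Hence $R(\hat S)\le s^2$ with probability tending to one. It follows from (18) that $\Gamma_{\hat S}=n^{-1/2}Z^T\mathbf e+o_P(1)$. The central limit theorem and (16) finish the proof of (a).

(b) Use the chain from the proof of Theorem 2(c), with $\mathbf g=\sqrt n\,v$, $H=\eta_n\sqrt n\,u_0$ and standard normal $Z$. Conditions (A1)–(A4) hold, and $\eta_nr\to\infty$.

By (9) and (19), both criteria equal $C_L^0+o_P(r^2)$. By (15), with probability at least $\frac34-o(1)$, $\hat S$ is one of the $A_j$. Since $\|B\mathbf g\|\le3r=o(\sqrt n)$ on the whole chain, (18) becomes

$$\Gamma_S=n^{-1/2}Z^T\mathbf e+\eta_nu_0^TB^2\mathbf g+o_P(1).$$

The middle term vanishes at $S=A^*=\bar A$. At every $S=A_j$ it is at most $-\eta_nr/2$, by (14). Take $K_n=\eta_nr/4$. □

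## 7. Proof of Lemma 2

For $q\ge4$, let

$$\|\xi\|_{(q)}=\sup_{P(\mathcal E)>0}P(\mathcal E)^{1/q-1}E|\xi|1_{\mathcal E}$$

be the weak $L^q$ norm. It lies between $\sup_xxP(|\xi|>x)^{1/q}$ and $\frac43$ times this quantity. It follows that

$$\|\xi\|_2\le\sqrt2\,\|\xi\|_{(q)},\qquad\Bigl\|\max_{i\le m}|\xi_i|\Bigr\|_{(q)}\le\tfrac43m^{1/q}\max_{i\le m}\|\xi_i\|_{(q)}. \tag{20}$$

Also $\|\xi\|_{(q)}\le\|\xi\|_q$. We use the following form of the classical chaining bound; see Ledoux and Talagrand (1991), Chapter 11.

**LEMMA 4.** *Let $W$ be a random seminorm on a Euclidean space, with $\|W(x)\|_{(q)}\le K\|x\|$ for every fixed $x$. Let $A\mapsto x(A)$ map a totally ordered set into the ball of radius $r$ about zero. Suppose that, for some $0<a\le2$, every finite increasing sequence satisfies*

$$\sum_j\|x(A_j)-x(A_{j-1})\|^a\le Nr^a .$$

*Then $\|\sup_AW(x(A))\|_{(q)}\le10Kr(1+N)^{1/q}$.*

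**PROOF.** For $k\ge0$, let $\mathcal N_k$ be a maximal $2^{-k}r$-separated subset of the image. Listing its points in increasing order of $A$ shows that it has at most $1+N2^{ka}\le(1+N)4^k$ points.

Join each point of $\mathcal N_k$, $k\ge1$, to a point of $\mathcal N_{k-1}$ within distance $2^{1-k}r$, and join each point of $\mathcal N_0$ to zero. Since $W$ is continuous and subadditive, its supremum is at most the sum over $k$ of its largest value on a link of level $k$. By (20), the norm of this sum is at most

$$\tfrac83Kr(1+N)^{1/q}\sum_{k\ge0}2^{-k/2}\le10Kr(1+N)^{1/q}.\qquad\square$$

**PROOF OF PART (a).** First let $p<\infty$. We claim that

$$\|x^T\mathbf e\|_{(p)}\le C\|x\|. \tag{21}$$

Take $\|x\|=1$ and $t\ge1$. The probability that some $|x_ie_i|$ exceeds $t$ is at most $\kappa t^{-p}$. The sum of the truncated variables $x_ie_i1\{|x_ie_i|\le t\}$ has mean at most $1/t$ in absolute value and variance at most one. The $2p$th absolute moments of its terms add up to at most $2\kappa t^p$. By the inequality of Rosenthal (1970), its $2p$th absolute moment is at most $Ct^p$. Markov's inequality now gives $P(|x^T\mathbf e|>t)\le Ct^{-p}$, which proves (21).

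Define the random seminorm

$$W(x)=|\mathbf e^Tx|+\sup_{A\in\mathcal A}|\mathbf e^TAx| .$$

For fixed $x$, Lemma 1 gives $\sum\|\Theta_jx\|^2\le\|x\|^2$. Hence $\|W(x)\|_{(p)}\le C\|x\|$, by (21) and Lemma 4.

For $k=1,2$ we have $|\mathbf e^T(I-A)^k\mathbf f|\le W((I-A)\mathbf f)$. Apply Lemma 4 a second time, now to $W$ and $x(A)=(I-A)\mathbf f$, $A\in\mathcal B$. By Lemma 1, its hypothesis holds with $a=2$ and $N=U/r^2$, and also with $a=\frac43$ and $N=(GU/r^2)^{2/3}$. This proves (a) for $p<\infty$.

If $p=\infty$, then $\|x^T\mathbf e\|_q\le C\sqrt q\,\|x\|$ for all $q\ge4$. The same argument gives the bound $Cr\sqrt q\,(1+N)^{1/q}$, with $C$ free of $q$. Take $q=4+\log(1+N)$. □

**PROOF OF PART (b).** We treat the off-diagonal and diagonal terms separately.

For a symmetric matrix $M$, put $W(M)=|\sum_{i\ne j}M_{ij}e_ie_j|$. Martingale differences satisfy $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$ [Burkholder (1973)]. Applying this twice to $\sum_je_j\sum_{i<j}M_{ij}e_i$ gives $\|W(M)\|_4\le C\|M\|_F$.

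For $k=1,2$ we have $\|A^k\|_F\le G$ and $\|A_j^k-A_{j-1}^k\|_F\le2\|\Theta_j\|_F$. By Lemma 1, we may apply Lemma 4 to $x(A)=A^k$ with $q=4$, $a=2$, $r=G$ and $N=4$. The off-diagonal terms thus contribute at most $CG$.

For the diagonal terms, put $\xi_i=e_i^2-1$. Let $m_i$ be the $i$th diagonal entry of the largest member of the closure of $\mathcal B$, so that $\sum m_i^2\le G^2$. By symmetrization, it suffices to bound

$$\sup_{\mathcal B}\Bigl|\sum_i\epsilon_i\xi_i(A^k)_{ii}\Bigr|,$$

where the $\epsilon_i$ are independent random signs.

We have $0\le(A^k)_{ii}\le m_i$ and, along any increasing sequence,

$$|(A_j^k-A_{j-1}^k)_{ii}|^2\le4m_i(\Theta_j)_{ii}. \tag{22}$$

This is immediate for $k=1$. For $k=2$, the difference is the inner product of the $i$th columns of $\Theta_j$ and $A_j+A_{j-1}$. Their squared norms are at most $(\Theta_j)_{ii}$ and $4m_i$.

Condition on the $\xi_i$, and put $r^2=\sum m_i^2\xi_i^2$ and $x(A)=(\xi_i(A^k)_{ii})_{i\le n}$. Then $\|x(A)\|\le r$, and by (22) the squared increments of $x(A)$ add up to at most $4r^2$. Lemma 4, with $q=4$ and $W(x)=|\sum\epsilon_ix_i|$, bounds the conditional second moment of the supremum by $Cr^2$. Since $Er^2\le\kappa G^2$, part (b) follows. □
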